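# SQUARE POSITIVE FACTORS AND THE INTERIOR OF THE COMPLETELY POSITIVE CONE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $C$ be positive semidefinite with unit diagonal, and let $J$ be the all-ones matrix. It is shown that $C+tJ$ has an entrywise positive factor with exactly $\operatorname{rank}(C+tJ)$ columns whenever $t>(2+\varepsilon)\log\lambda_{\max}(C)+K_\varepsilon$, where $K_\varepsilon$ depends only on $\varepsilon>0$. If $2+\varepsilon$ is replaced by a number below $2$, even complete positivity can fail. This gives sufficient conditions for interior points of the completely positive cone: an asymptotically sharp one in terms of the entries, and one of optimal order in terms of the Perron vector and the two largest eigenvalues. The proof also yields uniformly bounded orthonormal bases of holomorphic sections for the powers of a positive line bundle on a compact complex manifold.

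**Key words.** Completely positive matrices, Positive factorizations, Bounded orthonormal bases.

**AMS subject classifications.** 15A23, 15B48, 42C15.

## 1. Introduction

A symmetric matrix $A$ is completely positive if $A=BB^T$ for some entrywise nonnegative $B$. We call any $B$ with $A=BB^T$ a *factor* of $A$. The completely positive matrices form a closed convex cone $\mathcal{CP}$, for which we refer to [3]. By a theorem of Burer [7], a large class of mixed binary quadratic problems can be written as linear problems over this cone.

With interior point algorithms in mind, Dür and Still [10] proved that
$$
\operatorname{int}(\mathcal{CP})=\{B_1B_1^T+B_2B_2^T:\ B_1>0\text{ square and nonsingular},\ B_2\ge0\}. \tag{1.1}
$$
Dickinson [8] later refined this description. To apply (1.1), one must already have a factorization. The visible necessary conditions are that $A$ be positive definite and entrywise positive, and these do not suffice from order five on [10]. Since membership in $\mathcal{CP}$ is NP-hard [9], no simple exact test can be expected. We therefore ask a quantitative question. How positive must a positive definite matrix be in order to lie in the interior, and when does the square block $B_1$ alone suffice?

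Geometrically, $A$ is the Gram matrix of $n$ vectors spanning $\mathbb R^r$, and we wish to rotate these vectors into the open orthant of $\mathbb R^r$. Suppose that they lie within an acute angle $\vartheta$ of a common axis. So and Xu [16] obtained a nonnegative factor with $r$ columns when $\tan^2\vartheta\le1/(r-1)$, for an axis determined by the row sums. The recent paper [17] optimizes the axis, with the same bound on the angle. For nonsingular matrices this bound is $1/(n-1)$.

A random rotation and a union bound allow $\tan^2\vartheta$ to be about $1/(4\log n)$. This logarithmic order is familiar from the work of Kashin and Szarek [12] and of Alon, Makarychev, Makarychev and Naor [1] on Gram matrices of bounded functions.

We show that the number of vectors can be removed from the condition altogether. It suffices that
$$
\tan^2\vartheta\,\big((2+\varepsilon)\log\lambda+K_\varepsilon\big)<1,
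$$
where $\lambda\in[1,n]$ is a normalized largest eigenvalue of the part of $A$ orthogonal to the axis (Theorem 2.3). The factor has $r$ columns, which is the least possible number. The constant $2$ cannot be lowered even if arbitrarily many columns are allowed. The condition of [16, 17] remains better for small rank. For interior points of large order, however, $1/(n-1)$ improves to $(1-o(1))/(2\log n)$ in general, and to a constant when $\lambda$ is bounded.

The main step is to construct an orthonormal basis whose members all have small inner products with given vectors (Theorem 2.2). The existence of a single vector of this kind goes back to Gluskin [11]; see also Ball and Prodromou [2]. Completing a basis is harder, because no freedom is left for the last vectors. The same difficulty arises for bases of holomorphic sections, which are treated in Section 4.

**Notation.** We write $e$ for the all-ones vector, $J=ee^T$, $|\cdot|$ for the Euclidean norm, and $\Pi_F$ for the orthogonal projection onto a subspace $F$. For matrices, $\ge$ and $>$ are entrywise, $\succeq$ is the semidefinite order, and $\langle\cdot,\cdot\rangle$ is the trace inner product. Logarithms are natural.

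We use three standard facts. First, if $\omega$ is uniform on the unit sphere of $\mathbb R^k$ and $|v|\le1$, then
$$
\Pr\big(\sqrt k\,|\langle v,\omega\rangle|>t\big)\le2e^{-t^2/2}\qquad(t>0). \tag{1.2}
$$
Second, marginals of log-concave functions are log-concave (Prékopa's theorem). Third, if the density of $x$ is $e^{-|x|^2/2}$ times a log-concave function, then every polynomial $g$ satisfies
$$
\operatorname{Var}g(x)\le\mathbb E|\nabla g(x)|^2. \tag{1.3}
$$
For the last two facts see Brascamp and Lieb [6].

## 2. Conditions for Interior Points of $\mathcal{CP}$

We begin with an example which limits what can be expected. It uses the familiar device of placing many vectors in a space of small dimension, cf. [1, 12].

**Example 2.1.** Fix $0<\alpha<2$ and put $\rho=1/(\alpha\log n)$. For all large $n$ there is a positive definite $n\times n$ matrix $Q$ with
$$
Q_{ii}=\rho,\qquad \max_{i\ne j}|Q_{ij}|=o(\rho),\qquad J+Q\notin\mathcal{CP}.
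$$

To construct it, take $\alpha<\alpha'<2$, $t=\sqrt{\alpha'\log n}$ and $k=\lceil\log^3n\rceil$. Let $v_1,\dots,v_n$ be independent uniform unit vectors in $\mathbb R^k$. For a fixed unit vector $x$, the variable $\sqrt k\langle v_i,x\rangle$ has density $c_k(1-y^2/k)^{(k-3)/2}$, where $c_k\to(2\pi)^{-1/2}$. Hence it lies in $[-t-2,-t-1]$ with probability $n^{-\alpha'/2+o(1)}$.

The unit sphere has a $k^{-1/2}$-net with at most $(3\sqrt k)^k$ points, and
$$
(3\sqrt k)^k\exp\big(-n^{1-\alpha'/2+o(1)}\big)\to0.
$$
With probability tending to one, we therefore have
$$
\min_i\langle v_i,x\rangle\le-t|x|/\sqrt k\qquad\text{for all }x\in\mathbb R^k. \tag{2.1}
$$
By (1.2), with probability tending to one we also have $|\langle v_i,v_j\rangle|\le\sqrt{6(\log n)/k}$ for all $i\ne j$. Fix vectors with both properties, and let $V$ have them as rows. Applying (2.1) to $\pm x$ shows that $[e|V]$ has full column rank.

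Suppose that $J+\rho VV^T=\sum_lb_lb_l^T$ with $b_l\ge0$. Each $b_l$ lies in the range of this matrix, so $b_l=\beta_le+Vx_l$. Since $[e|V]$ has full column rank, we get $\sum\beta_l^2=1$ and $\sum x_lx_l^T=\rho I_k$. By (2.1), $\beta_l\ge t|x_l|/\sqrt k$. Thus $1\ge\rho t^2=\alpha'/\alpha$, a contradiction.

As $\mathcal{CP}$ is closed, $Q=\rho((1-\tau)VV^T+\tau I)$ has the required properties for small $\tau>0$.

In the positive direction, everything rests on the following theorem, which is proved in Section 3.

**Theorem 2.2.** *For every $\varepsilon>0$ there is a constant $K_\varepsilon\ge1$ with the following property. Let $\lambda\ge1$, and let $v_1,\dots,v_N\in\mathbb R^d$ satisfy*
$$
|v_i|\le1,\qquad\sum_iv_iv_i^T\preceq\lambda I.
$$
*Then $\mathbb R^d$ has an orthonormal basis $u_1,\dots,u_d$ such that*
$$
d\,\langle v_i,u_j\rangle^2\le(2+\varepsilon)\log\lambda+K_\varepsilon\qquad\text{for all }i,j.
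$$
*If $c$ is a unit vector orthogonal to all $v_i$, one can require in addition that $\langle c,u_j\rangle=d^{-1/2}$ for all $j$.*

Now let $A$ be symmetric, and let $a>0$ be a vector with $A\succeq aa^T$. For instance, if $A\succeq0$ has positive row sums, one may take $a=Ae/\sqrt{e^TAe}$. Define
$$
Q=\Big(\frac{A_{ij}}{a_ia_j}-1\Big)_{i,j}\succeq0,\qquad\rho=\max_iQ_{ii},\qquad\sigma=\lambda_{\max}(Q). \tag{2.2}
$$
If $Q=0$, then $a$ is itself a positive factor, so we disregard this case. Otherwise $1\le\sigma/\rho\le n$.

**Theorem 2.3.** *Let $A\succeq aa^T$ with $a>0$, let $r=\operatorname{rank}A$, and let $\rho,\sigma$ be as in (2.2). Suppose that, for some $\varepsilon>0$,*
$$
\kappa:=\Big[\rho\Big((2+\varepsilon)\log\frac\sigma\rho+K_\varepsilon\Big)\Big]^{1/2}<1. \tag{2.3}
$$
*Then $A=BB^T$ with $B\in\mathbb R^{n\times r}$ and*
$$
B_{ij}\ge(1-\kappa)a_i/\sqrt r>0\qquad\text{for all }i,j.
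$$
*In particular, if $A$ is nonsingular, then $A\in\operatorname{int}(\mathcal{CP})$, and the block $B_2$ in (1.1) can be omitted.*

*If $2+\varepsilon$ is replaced by any number in $[0,2)$ and $K_\varepsilon$ by any positive constant, then (2.3) no longer implies $A\in\mathcal{CP}$, even for positive definite $A>0$.*

*Proof.* After a positive diagonal scaling we have $a=e$ and $A=J+Q$. Write $A=GG^T$ with $G\in\mathbb R^{n\times r}$. Since $ee^T\preceq GG^T$, there is a vector $y$ with $Gy=e$ and $|y|\le1$. Put $\beta=1/|y|\ge1$ and $c=\beta y$.

The rows of $G$ have the form $\beta c+v_i$ with $v_i\perp c$. The Gram matrix of the $v_i$ is $A-\beta^2J\preceq Q$. Consequently $|v_i|^2\le\rho$ and $\sum v_iv_i^T\preceq\sigma I$.

Apply Theorem 2.2 to the vectors $v_i/\sqrt\rho$, with $\lambda=\sigma/\rho$ and the prescribed vector $c$. Let $U$ have the resulting basis as its columns. Then $B=GU$ is a factor of $A$, and
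$$
B_{ij}=\beta/\sqrt r+\langle v_i,u_j\rangle\ge(1-\kappa)/\sqrt r.
$$
The statement on the interior follows from (1.1).

For the last assertion, let $0\le\alpha_0<\alpha<2$, and take $A=J+Q$ from Example 2.1. For every constant $K$ and all large $n$,
$$
\rho\big(\alpha_0\log(\sigma/\rho)+K\big)\le\frac{\alpha_0\log n+K}{\alpha\log n}<1.\qquad\square
$$

We can now answer the question from the introduction in terms of the entries.

**Corollary 2.4.** *Let $0<\varepsilon<1$, and let $n$ be sufficiently large in terms of $\varepsilon$.*

*(a) Every positive semidefinite $n\times n$ matrix $A$ with unit diagonal and all entries at least $1-\frac1{(2+\varepsilon)\log n}$ has a positive factor with $\operatorname{rank}A$ columns. If it is nonsingular, it lies in $\operatorname{int}(\mathcal{CP})$.*

*(b) Some positive definite $n\times n$ matrix with unit diagonal and all entries at least $1-\frac1{(2-\varepsilon)\log n}$ is not completely positive.*

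*Proof.* (a) Put $\delta=1/((2+\varepsilon)\log n)$. Let $A$ be the Gram matrix of $g_1,\dots,g_n$, and let $y$ be the point of least norm in their convex hull. Then $|y|^2\ge1-\delta$ and $\langle g_i,y\rangle\ge|y|^2$ for all $i$. Hence $a_i=\langle g_i,y\rangle/|y|$ satisfies $a_i\ge\sqrt{1-\delta}$, and $A\succeq aa^T$.

This gives $\rho\le\delta/(1-\delta)$. Since $\sigma/\rho\le n$, condition (2.3) holds for large $n$ with $\varepsilon/2$ in place of $\varepsilon$.

(b) Take $(J+Q)/(1+\rho)$ from Example 2.1, with $\alpha=2-\varepsilon/2$. $\square$

In terms of eigenvalues, no logarithm is lost.

**Corollary 2.5.** *There is an absolute constant $c_0>0$ with the following property. Let $A\succeq0$ be nonzero, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and a unit eigenvector $p>0$ for $\lambda_1$. If*
$$
\lambda_2\le c_0\lambda_1\min_ip_i^2,
$$
*then $A$ has a positive factor with $\operatorname{rank}A$ columns.*

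*Proof.* Take $a=\sqrt{\lambda_1}\,p$, so that $\sigma\le c_0$. With $\varepsilon=1$ we have $\kappa^2\le(3+K_1)\sigma$. Thus $c_0=1/(4+K_1)$ suffices. $\square$

For doubly stochastic matrices the condition reads $\lambda_2\le c_0/n$. This order is optimal. Indeed, with $e_1,e_2$ the first two coordinate vectors, the matrix $\frac1n\big(J+(e_1-e_2)(e_1-e_2)^T\big)$ has $\lambda_2=2/n$ and a zero entry.

## 3. Construction of the Basis

We split off small subspaces one after another. Each has small inner products with the $v_i$. Each is also nearly isotropically distributed, so that the remaining parts of all $v_i$ shrink at almost the natural rate. The estimates deteriorate towards the end, but slowly enough for the last vectors to be absorbed by the earlier ones.

The first lemma supplies the distribution. Its proof uses the Cramér–Rao argument with the classical squared cosine cutoff.

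**Lemma 3.1.** *Let $\eta>0$ and $\mu\ge1$. Let $z_1,\dots,z_N\in\mathbb R^k$ satisfy $|z_i|\le1$ and $\sum z_iz_i^T\preceq\mu I$. There is a random vector $x$, whose density is $e^{-|x|^2/2}$ times an even log-concave function, such that almost surely*
$$
\max_i|\langle z_i,x\rangle|\le\sqrt{2\log(2\mu)}+\frac\pi{\sqrt{2\eta}},
$$
*and such that $(1+\eta)^{-1}I\preceq\mathbb E\,xx^T\preceq I$.*

*Proof.* We may assume that all $z_i\neq0$. Put $s=\sqrt{2\log(2\mu)}$ and $h=\pi/\sqrt{2\eta}$, and define
$$
\varphi(y)=\begin{cases}1,&|y|\le s,\\ \cos^2\dfrac{\pi(|y|-s)}{2h},&s<|y|<s+h,\\ 0,&|y|\ge s+h.\end{cases}
$$
This function is even and log-concave, and its derivative is Lipschitz. The function $W=-\log\varphi$ satisfies $W''=0$ for $|y|<s$ and $W''=\eta/\varphi$ for $s<|y|<s+h$. Let $x$ have density
$$
f(x)\propto e^{-|x|^2/2}\prod_i\varphi(\langle z_i,x\rangle).
$$
The bound on $\langle z_i,x\rangle$ is clear, and $\mathbb E\,xx^T\preceq I$ follows from (1.3).

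Let $P_i$ be the probability measure obtained by omitting the $i$th factor from $f$. By Prékopa's theorem, its marginal in the direction of $z_i$ is the standard Gaussian density times an even log-concave function. Such a function is nonincreasing on $[0,\infty)$, so the tails of the marginal are at most the Gaussian tails. Therefore
$$
p_i:=P_i(|\langle z_i,x\rangle|>s)\le e^{-s^2/2}=\frac1{2\mu},
$$
and
$$
\mathbb E\,W''(\langle z_i,x\rangle)\le\frac{\eta\,p_i}{\int\varphi(\langle z_i,x\rangle)\,dP_i}\le\frac{\eta\,p_i}{1-p_i}\le\frac\eta\mu .
$$

Write $f=e^{-\Phi}$ where $f>0$, and let $b$ be a unit vector. The last estimate gives
$$
\mathbb E\,\partial_b^2\Phi\le1+\frac\eta\mu\sum_i\langle z_i,b\rangle^2\le1+\eta.
$$
The gradient of $f$ is Lipschitz on $\mathbb R^k$, and $f$ and its first two derivatives decay rapidly. Integration by parts therefore yields
$$
\mathbb E\big[\langle b,x\rangle\,\partial_b\Phi\big]=1,\qquad\mathbb E(\partial_b\Phi)^2=\mathbb E\,\partial_b^2\Phi .
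$$
By the Cauchy–Schwarz inequality, $\mathbb E\langle b,x\rangle^2\ge(1+\eta)^{-1}$. $\square$

Next we pass from vectors to subspaces.

**Lemma 3.2.** *Fix an integer $L\ge1$ and $0<\eta\le1/10$. There is a constant $K=K(L,\eta)$ such that the following holds for all $k\ge K$. For $z_i$ and $\mu$ as in Lemma 3.1, there is a random $L$-dimensional subspace $F\subseteq\mathbb R^k$ such that almost surely*
$$
k\,|\Pi_Fz_i|^2\le(2+20\eta)\log\mu+K\qquad\text{for all }i, \tag{3.1}
$$
*and such that every unit vector $b$ satisfies*
$$
\mathbb E|\Pi_Fb|^2\ge(1-3\eta)L/k,\qquad\mathbb E|\Pi_Fb|^4\le K/k^2. \tag{3.2}
$$

*Proof.* Let $\Lambda$ be a finite $\eta$-net of the unit sphere of $\mathbb R^L$. Apply Lemma 3.1 in $\mathbb R^{k\times L}$ to the matrices $z_iw^T$, $w\in\Lambda$, with $\mu|\Lambda|$ in place of $\mu$. We obtain a random $k\times L$ matrix $X$ with
$$
|X^Tz_i|^2\le\frac{2(1+\eta)\log\mu+O(1)}{(1-\eta)^2}. \tag{3.3}
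$$
Implied constants in this proof depend only on $L$ and $\eta$.

The covariance bounds give $(1-\eta)kI\preceq\mathbb E\,X^TX\preceq kI$. By (1.3), each entry of $X^TX$ has variance at most $4k$. Hence the event
$$
\Omega=\{(1-2\eta)kI\preceq X^TX\preceq(1+\eta)kI\}
$$
has probability $1-O(1/k)$. Let $F$ be the range of $X$, conditioned on $\Omega$. For every vector $z$,
$$
\frac{|X^Tz|^2}{(1+\eta)k}\le|\Pi_Fz|^2\le\frac{|X^Tz|^2}{(1-2\eta)k}. \tag{3.4}
$$
Since $(1+\eta)/\big((1-\eta)^2(1-2\eta)\big)\le1+10\eta$, inequalities (3.3) and (3.4) imply (3.1).

Before conditioning, $Y=|X^Tb|^2$ satisfies $(1-\eta)L\le\mathbb EY\le L$. Moreover, $\mathbb EY^2\le L^2+4L$ by (1.3). Thus, for large $k$,
$$
\mathbb E[Y\mid\Omega]\ge\mathbb EY-\sqrt{\mathbb EY^2\,\Pr(\Omega^c)}\ge(1-2\eta)L,\qquad\mathbb E[Y^2\mid\Omega]=O(1).
$$
Together with (3.4), this proves (3.2). $\square$

The third lemma is a finite form of Olevskii's absorption argument with Haar matrices [14].

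**Lemma 3.3.** *Let $\|\cdot\|$ be a seminorm on a $k$-dimensional Euclidean space, and let $M>0$. If some orthonormal basis satisfies $\sum_j\|u_j\|^2\le kM^2$, then some orthonormal basis satisfies $\max_j\|u_j\|\le5M$.*

*Proof.* Call a basis vector $u$ heavy if $\|u\|>\sqrt2M$, and light otherwise. For heavy $u$, let $l(u)\ge1$ be the least integer with $2^{l(u)}\ge\|u\|^2/(2M^2)$. Then $2^{l(u)}<\|u\|^2/M^2$, so the numbers $2^{l(u)}$ sum to at most $k$. We can therefore form disjoint groups, one for each heavy $u$, consisting of $u$ and $2^{l(u)}-1$ light vectors.

The orthogonal Haar matrix of order $2^l$ has a constant first column with entries $2^{-l/2}$. The other nonzero entries in each row have absolute values $2^{-1/2},2^{-2/2},\dots,2^{-l/2}$, whose sum is less than $1+\sqrt2$. Transform each group by this matrix, assigning the first column to the heavy vector. Each new vector has seminorm at most
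$$
\sqrt2M+(1+\sqrt2)\sqrt2M<5M.
$$
The unused light vectors are kept. $\square$

*Proof of Theorem 2.2.* Choose an integer $L\ge2$, and then $0<\eta\le1/10$, such that
$$
\gamma:=(2L)^{5\eta/2}+10L^{-1/4}\quad\text{satisfies}\quad\gamma^2(2+25\eta)\le2+\varepsilon/2. \tag{3.5}
$$
Let $d_0$ be sufficiently large. All constants below, including $d_0$, depend only on $\varepsilon$.

Vectors with $|v_i|^2\le1/d$ satisfy the conclusion for every orthonormal basis, so we discard them. Since $\sum|v_i|^2\le\lambda d$, at most $\lambda d^2$ vectors remain.

[*Small dimension*]: Suppose that $d\le d_0\lambda^{\varepsilon/6}$. The case $d=1$ is trivial. Otherwise, take a uniformly random orthonormal basis. If $c$ is prescribed, take instead a fixed basis with $\langle c,u_j\rangle=d^{-1/2}$, and apply a uniformly random orthogonal map fixing $c$. By (1.2), used in $\mathbb R^d$ or in $c^\perp$,
$$
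\Pr(\sqrt d\,|\langle v_i,u_j\rangle|>t)\le2e^{-t^2/2}.
$$
A union bound over at most $\lambda d^3$ pairs succeeds with
$$
t^2=2\log(4\lambda d^3)\le(2+\varepsilon)\log\lambda+2\log(4d_0^3).
$$

From now on let $d>d_0\lambda^{\varepsilon/6}$. If $c$ is prescribed, we adjoin it to the $v_i$. This preserves the hypotheses, because $c\perp v_i$ and $\lambda\ge1$. The number of vectors is now $N\le2d^{2+6/\varepsilon}$. Put
$$
\|u\|=\max_i|\langle v_i,u\rangle|.
$$

[*Splitting off subspaces*]: Let $k_l=d-lL$, and let $q$ be the first index with $k_q<d^{1/4}$. For $0\le l\le q$ put
$$
r_l=(1+\eta)(k_l/d)^{1-4\eta}.
$$
Start with $E_0=\mathbb R^d$. Given a subspace $E_l$ of dimension $k_l$ with $l<q$, apply Lemma 3.2 in $E_l$ to those vectors $z_i=\Pi_{E_l}v_i/\sqrt{r_l}$ that have norm at most one. Since $r_l\ge k_l/d$, we may take $\mu=\lambda d/k_l$. Call the resulting subspace $F_l$, and put $E_{l+1}=E_l\cap F_l^\perp$.

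We claim that, with positive probability,
$$
|\Pi_{E_l}v_i|^2\le r_l\qquad\text{for all }i\text{ and all }l\le q. \tag{3.6}
$$
Fix $i$ and condition on the steps that determine $E_l$. Then
$$
|\Pi_{E_{l+1}}v_i|^2=(1-\xi)|\Pi_{E_l}v_i|^2,
$$
where $\xi=|\Pi_{F_l}b|^2$ for a fixed unit vector $b\in E_l$. Put $\theta=d^{1/8}$. By (3.2) and the inequality $(1-\xi)^\theta\le1-\theta\xi+\theta^2\xi^2/2$,
$$
\mathbb E(1-\xi)^\theta\le\exp\Big(-\frac{(1-3\eta)L\theta}{k_l}+\frac{K\theta^2}{2k_l^2}\Big)\le\Big(\frac{k_{l+1}}{k_l}\Big)^{(1-4\eta)\theta}.
$$
The last step holds for large $d_0$, because $\theta/k_l\le d^{-1/8}$ and $\log(k_l/k_{l+1})=L/k_l+O(k_l^{-2})$. Iterating, we obtain
$$
\mathbb E|\Pi_{E_l}v_i|^{2\theta}\le\big(r_l/(1+\eta)\big)^\theta.
$$
By Markov's inequality, (3.6) fails with probability at most $Nd(1+\eta)^{-\theta}$. This is less than one for large $d_0$, which proves the claim.

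Fix an outcome satisfying (3.6). Then no vector was omitted at any step. By (3.1), every unit vector $u\in F_l$ satisfies
$$
d\|u\|^2\le(1+\eta)(d/k_l)^{4\eta}\big[(2+20\eta)\log(\lambda d/k_l)+K\big].
$$
Using $\log y\le y^\eta/\eta$, we conclude that for a constant $K'\ge1$,
$$
d\|u\|^2\le T^2(d/k_l)^{5\eta},\qquad\text{where }T^2:=(2+25\eta)\log\lambda+K'. \tag{3.7}
$$

[*Absorbing the last vectors*]: Let $m=\lceil d/(L+1)\rceil$. For large $d_0$ we have $m<q$ and
$$
d/(2L)\le k_m\le m.
$$
Combine orthonormal bases of $F_m,\dots,F_{q-1}$ and $E_q$ into a basis of $E_m$. We use (3.7) and $5\eta\le1/2$ on the spaces $F_l$, and (3.6) on $E_q$. Summing over this basis gives
$$
\sum_ud\|u\|^2\le T^2\sum_{j=1}^{k_m}\sqrt{d/j}+dk_qr_q\le2T^2\sqrt{dk_m}+2d^{7/8}\le4\sqrt L\,T^2k_m.
$$
By Lemma 3.3, $E_m$ has an orthonormal basis $b_0,\dots,b_{k_m-1}$ with
$$
\sqrt d\,\|b_l\|\le10L^{1/4}T.
$$

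For $l<k_m$, the space $F_l\oplus\mathbb Rb_l$ has an orthonormal basis whose members all have inner product $(L+1)^{-1/2}$ with $b_l$. These members have the form
$$
f+b_l/\sqrt{L+1},\qquad f\in F_l,\quad|f|\le1.
$$
For $k_m\le l<m$, take any orthonormal basis of $F_l$. Together, these vectors form an orthonormal basis $u_1,\dots,u_d$ of $\mathbb R^d$. Since $d/k_l\le2L$ for $l<m$, inequality (3.7) gives
$$
\sqrt d\,\|u_j\|\le\gamma T\qquad\text{for all }j. \tag{3.8}
$$
By (3.5), this proves the theorem when no vector $c$ is prescribed.

[*The prescribed vector*]: Change the signs of the $u_j$ independently at random, and put $p=d^{-1/2}\sum_ju_j$. By Hoeffding's inequality,
$$
\Pr(\|p\|>d^{-1/4})\le2Ne^{-\sqrt d/2}<1.
$$
Fix signs with $\|p\|\le d^{-1/4}$. After reversing all of them if necessary, we have $\langle p,c\rangle\le0$, and hence $|p-c|^2\ge2$. The reflection
$$
Ru=u-2\,\frac{\langle p-c,u\rangle}{|p-c|^2}\,(p-c)
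$$
exchanges $p$ and $c$. Thus $\langle c,Ru_j\rangle=\langle p,u_j\rangle=d^{-1/2}$.

Since $c$ was adjoined to the vectors, (3.8) gives $\sqrt d\,|\langle p-c,u_j\rangle|\le1+\gamma T$. Each of the other vectors $v_i$ is orthogonal to $c$, so
$$
\sqrt d\,|\langle v_i,Ru_j\rangle|\le\gamma T+(1+\gamma T)d^{-1/4}\le(1+2d^{-1/4})\gamma T.
$$
For large $d_0$ we have $(1+2d^{-1/4})^2(2+\varepsilon/2)\le2+\varepsilon$. The basis $Ru_1,\dots,Ru_d$ therefore has all the required properties. $\square$

## 4. Further Consequences

We have not estimated $K_\varepsilon$. If the number of columns is unrestricted, Lemma 3.1 alone gives an explicit test with the optimal leading constant.

**Proposition 4.1.** *Let $A\succeq aa^T$ with $a>0$, and let $\rho,\sigma$ be as in (2.2). If*
$$
\rho\Big[\big(2\log(2\sigma/\rho)\big)^{1/3}+(\pi^2/2)^{1/3}\Big]^3\le1, \tag{4.1}
$$
*then $A\in\mathcal{CP}$. If the inequality is strict and $A$ is nonsingular, then $A\in\operatorname{int}(\mathcal{CP})$.*

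*Proof.* We may assume that $a=e$. Write $Q=VV^T$, where $V$ has rows $v_i$. By duality [3], it suffices to show $\langle M,A\rangle\ge0$ for every copositive $M$, that is, every symmetric $M$ with $y^TMy\ge0$ for all $y\ge0$.

Put $\mu=\sigma/\rho$ and $\eta=\big(\pi^2/(4\log(2\mu))\big)^{1/3}$. Let $S$ act as multiplication by $\sqrt{1+\eta}$ on the negative eigenspaces of $H=V^TMV$, and as the identity on the other eigenspaces. Apply Lemma 3.1 to $z_i=Sv_i/\sqrt{(1+\eta)\rho}$.

For the resulting $x$, our choice of $\eta$ makes the left side of (4.1) an upper bound for each $\langle v_i,Sx\rangle^2$. Hence $y=e+VSx\ge0$. Using $\mathbb Ex=0$ and the covariance bounds along the eigenvectors of $H$, we get
$$
0\le\mathbb E\,y^TMy=\langle M,J\rangle+\mathbb E\,x^TSHSx\le\langle M,J\rangle+\operatorname{trace}H=\langle M,A\rangle.
$$

Finally, let $A$ be nonsingular and let (4.1) be strict. Multiplying $a$ by a number slightly below one makes $A-aa^T$ positive definite and keeps (4.1) strict. Both conditions persist under small perturbations of $A$. $\square$

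We close with an application of Theorem 2.2 outside matrix theory. Bourgain constructed uniformly bounded orthonormal bases for the spaces of homogeneous holomorphic polynomials on the spheres of $\mathbb C^2$ [4] and $\mathbb C^3$ [5]. For powers of a general positive line bundle, Shiffman [15] obtained uniformly bounded orthonormal systems spanning a fixed fraction of the dimension. Marzo and Ortega-Cerdà [13] reached every fraction below one, with a bound depending on the fraction. These papers leave open whether a full basis exists in general.

**Corollary 4.2.** *Let $\mathcal L$ be a holomorphic line bundle with a smooth Hermitian metric of positive curvature, over a compact complex manifold with a smooth volume form. Then the spaces $H^0(\mathcal L^k)$, $k\ge1$, have $L^2$-orthonormal bases whose pointwise norms are bounded independently of $k$.*

*Proof.* Let $m$ be the complex dimension, and fix a Riemannian metric. Constants below do not depend on $k$, and it suffices to treat large $k$. By positivity, $d_k=\dim H^0(\mathcal L^k)$ is at least a positive constant times $k^m$.

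Near each point there are centered holomorphic coordinates and a holomorphic frame of squared length $e^{-\psi}$, with $\psi=O(|z|^2)$ and $\nabla\psi=O(|z|)$ uniformly in the point. Apply the mean value inequality and Cauchy's estimate at scale $k^{-1/2}$. They show that every $s\in H^0(\mathcal L^k)$ satisfies
$$
|s(x)|^2\le Kk^m\int_{B(x,k^{-1/2})}|s|^2,
$$
and that $|s|$ is Lipschitz with constant $K\sqrt k\,\sup|s|$.

Take a maximal $(2K\sqrt k)^{-1}$-separated set $\{x_i\}$. The balls $B(x_i,k^{-1/2})$ have bounded overlap, so
$$
\sup|s|\le2\max_i|s(x_i)|,\qquad\sum_i|s(x_i)|^2\le K'k^m\|s\|_{L^2}^2.
$$
Identify the real span of any orthonormal basis with $\mathbb R^{d_k}$, and identify the fiber over each $x_i$ isometrically with $\mathbb C$. The functionals $\operatorname{Re}s(x_i)$ and $\operatorname{Im}s(x_i)$, divided by $\sqrt{K'k^m}$, satisfy the hypotheses of Theorem 2.2 with $\lambda=1$. The resulting basis $s_1,\dots,s_{d_k}$ is also an orthonormal basis over $\mathbb C$, and
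$$
\sup|s_j|^2\le8K_1K'k^m/d_k=O(1).\qquad\square
$$

## REFERENCES

[1] N. Alon, K. Makarychev, Y. Makarychev, and A. Naor. Quadratic Forms on Graphs, *Inventiones Mathematicae*, 163:499–522, 2006.

[2] K. Ball and M. Prodromou. A Sharp Combinatorial Version of Vaaler's Theorem, *Bulletin of the London Mathematical Society*, 41:853–858, 2009.

[3] A. Berman and N. Shaked-Monderer. *Completely Positive Matrices*. World Scientific, 2003.

[4] J. Bourgain. Applications of the Spaces of Homogeneous Polynomials to Some Problems on the Ball Algebra, *Proceedings of the American Mathematical Society*, 93:277–283, 1985.

[5] J. Bourgain. On Uniformly Bounded Bases in Spaces of Holomorphic Functions, *American Journal of Mathematics*, 138:571–584, 2016.

[6] H.J. Brascamp and E.H. Lieb. On Extensions of the Brunn–Minkowski and Prékopa–Leindler Theorems, Including Inequalities for Log Concave Functions, and with an Application to the Diffusion Equation, *Journal of Functional Analysis*, 22:366–389, 1976.

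[7] S. Burer. On the Copositive Representation of Binary and Continuous Nonconvex Quadratic Programs, *Mathematical Programming*, 120:479–495, 2009.

[8] P.J.C. Dickinson. An Improved Characterisation of the Interior of the Completely Positive Cone, *Electronic Journal of Linear Algebra*, 20:723–729, 2010.

[9] P.J.C. Dickinson and L. Gijben. On the Computational Complexity of Membership Problems for the Completely Positive Cone and Its Dual, *Computational Optimization and Applications*, 57:403–415, 2014.

[10] M. Dür and G. Still. Interior Points of the Completely Positive Cone, *Electronic Journal of Linear Algebra*, 17:48–53, 2008.

[11] E.D. Gluskin. Extremal Properties of Orthogonal Parallelepipeds and Their Applications to the Geometry of Banach Spaces, *Mathematics of the USSR-Sbornik*, 64:85–96, 1989.

[12] B.S. Kashin and S.J. Szarek. On the Gram Matrices of Systems of Uniformly Bounded Functions, *Proceedings of the Steklov Institute of Mathematics*, 243:227–233, 2003.

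[13] J. Marzo and J. Ortega-Cerdà. Uniformly Bounded Orthonormal Polynomials on the Sphere, *Bulletin of the London Mathematical Society*, 47:883–891, 2015.

[14] A.M. Olevskii. *Fourier Series with Respect to General Orthogonal Systems*. Springer, 1975.

[15] B. Shiffman. Uniformly Bounded Orthonormal Sections of Positive Line Bundles on Complex Manifolds, *Contemporary Mathematics*, 644:227–240, 2015.

[16] W. So and C. Xu. A Simple Sufficient Condition for Complete Positivity, *Operators and Matrices*, 9:233–239, 2015.

[17] Chebyshev Direction of Closed Convex Pointed Cones, Preprint, arXiv:2612.17993, 2026.
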